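# Robust and Asymptotically Optimal Cascading Bandits with Two-Level Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Handover outcomes and measurement costs in a wireless network are rarely stationary, yet the logarithmic regret bound of Cheng, Huang, Shen and Yang for two-level cost-aware cascading bandits requires them to be. We keep only the unknown first-level probabilities fixed, and let an adaptive adversary control the second-level outcomes and the costs. We give one algorithm, which knows neither the horizon $T$ nor the type of environment, with three guarantees. In stationary environments its regret is logarithmic with the optimal leading constant, and the earlier assumptions excluding tied and break-even arms are not needed. Its regret stays logarithmic under drift that preserves the ranking of the arms with a margin. In every environment with $K$ arms, its regret against the best fixed list is $O(\sqrt{KT}\log T)$, which is optimal up to the logarithm. We also show that these guarantees become incompatible if the adversary controls the first level too.**

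***Index Terms*—Cascading bandits, best of both worlds, asymptotic optimality, mobility management.**

## I. Introduction

In a cost-aware cascading bandit (CCB) [2], [3], an agent pays to examine the arms of an ordered list until one passes a threshold. Cheng et al. [1] added a second action on that arm, which may succeed or fail. In mobility management, the two levels are the measurement of neighboring base stations and the handover attempt. The main result of [1] is the regret bound

$$R(T)\le\sum_{i\notin I^*}\big(c_i+p_i(1-q_i)\big)h_i\log T+O(1).\tag{1}$$

Here $p_i$, $q_i$ and $c_i$ are the passing probability, success probability and mean cost of arm $i$, the optimal list is $I^*$, and $h_i$ depends on $(p_i,q_i,c_i)$. The analysis assumes that all statistics are constant in time, that no index $q_i-c_i/p_i$ is zero, and that the indices in $I^*$ are distinct.

Later bounds also assume stationarity. For one-level CCB, Tamakoshi and Ito [4] show that CC-UCB has a coefficient of order $\sum_{i\notin I^*}1/(c_i-p_i)$ and worst-case regret $\tilde O(K\sqrt T)$, and they prove an $\Omega(\sqrt{KT})$ lower bound. Liu et al. [5] obtain $\tilde O(\sqrt{KT})$ for Pandora's box with known costs. However, the success of a handover depends on the load of its target, which can change even when the radio conditions do not.

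The closest adversarial results concern sleeping bandits with stochastic availability [6], for which Schneider and Zimmert [7] obtain $\tilde O(\sqrt{KT})$. There the agent sees every available arm in advance and at no cost. Algorithms that adapt to both stochastic and adversarial rewards, with logarithmic or polylogarithmic regret in the former case, are known for ordinary bandits [8]–[10].

A cascade raises two further difficulties. The probability of examining an arm depends on the unknown $p_j$ of the arms before it, so exact importance weights are unavailable. It can also be exponentially small in $K$, which makes changes deep in the list hard to detect.

This paper makes three contributions. First, we obtain $O(\sqrt{KT}\log T)$ regret under adversarial outcomes and costs. Second, we show that the same algorithm improves (1): it has the optimal coefficient, allows tied and zero indices, and keeps logarithmic regret under rank-preserving drift. Third, we prove lower bounds, including one showing that the assumption on the first level cannot simply be dropped.

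The design uses several existing ideas. Testing a stochastic hypothesis and switching to an adversarial learner follows [8], [9]. That learner combines log-barrier mirror descent [11], learning over submodular base polytopes [12], and optimism about unknown dynamics [13]. Excluded arms are sampled using Cover's universal portfolio [14], in the spirit of the minimum empirical divergence rules of Honda and Takemura [15]. The connection between portfolios and tests of a mean is developed in [16].

## II. Two-Level CCB Model

At step $t$, arm $i\in[K]$ has a status $X_{i,t}$, a second-level outcome $Y_{i,t}\in\{0,1\}$ and a cost $C_{i,t}\in[0,1]$. The arm *passes* if $S_{i,t}:=\mathbb 1(X_{i,t}\ge\gamma)$ equals one, and $Y_{i,t}=0$ otherwise.

The agent presents an ordered list $I_t$, possibly empty. Its arms are examined in order until one passes, and the triple $(X_{i,t},Y_{i,t},C_{i,t})$ of each examined arm is revealed. Let $O_{i,t}$ indicate that arm $i$ is examined. The net reward is

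$$r_t=\sum_iO_{i,t}Z_{i,t},\qquad Z_{i,t}:=S_{i,t}Y_{i,t}-C_{i,t}\in[-1,1].$$

Before each step, the *environment* chooses the law of every triple with full knowledge of the past. Its only constraint is that arm $i$ passes with a fixed probability $p_i$, unknown to the agent. In particular, costs and the outcomes upon passing may be arbitrary sequences.

Let $\mathcal F_t$ contain the past and this choice. Given $\mathcal F_t$, the $K$ triples and the agent's randomization are mutually independent, so $O_{i,t}$ is independent of the triple of arm $i$. The coordinates of one triple may be dependent.

Given $\mathcal F_t$, let $q_{i,t}$ be the success probability upon passing and let $c_{i,t}$ be the mean cost. Define

$$g_{i,t}:=\mathbb E[Z_{i,t}\mid\mathcal F_t]=p_iq_{i,t}-c_{i,t}.$$

For $p_i>0$, the *index* of arm $i$ is $\theta_{i,t}:=g_{i,t}/p_i\le1$.

A list $J$ examines $i\in J$ with probability $w_i(J):=\prod_{j\text{ before }i}(1-p_j)$, and stops there with probability $x_i(J):=p_iw_i(J)$. Both are zero for $i\notin J$. With $V_t(J):=\sum_iw_i(J)g_{i,t}\in[-K,1]$, the regret is

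$$R(T):=\max_J\ \mathbb E\sum_{t=1}^T\big(V_t(J)-r_t\big).$$

An environment is *stationary* if the laws are fixed. In that case we drop the subscript $t$, and $R(T)$ is the regret of [1].

**Definition 1** *An environment is stable if $0<p_i<1$ for all $i$ and the arms can be partitioned into a set $\mathcal P$ of poor arms and an ordered sequence of classes so that, for constants $\Delta_i,\delta>0$, the following hold almost surely.*

1. *For every $i\in\mathcal P$ and every $t$, $g_{i,t}\le-\Delta_i$.*
2. *At every step, the arms of a class have a common index, which exceeds that of the next class by at least $\delta$.*
3. *The index of the last class is either always zero or always at least $\delta$.*

Every stationary environment with all $p_i\in(0,1)$ is stable, with $\mathcal P=\{i:c_i>p_iq_i\}$ and $\Delta_i=c_i-p_iq_i$.

## III. Optimal Offline Policy

We need the index rule of [1, Theorem 1], an instance of Weitzman's rule [17], in an integral form. Let $f_p(A):=1-\prod_{i\in A}(1-p_i)$. For $H\subseteq[K]$ and numbers $\theta_i\le1$, put

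$$H_z:=\{i\in H:\theta_i>z\},\qquad\Phi_H(p,\theta):=\int_0^1f_p(H_z)\,dz.$$

This quantity is nondecreasing in $H$, $p$ and $\theta$.

**Theorem 1** *For every list $J$,*

$$\Phi_H(p,\theta)-\sum_{i\in H}x_i(J)\theta_i=\int_0^1\Big[f_p(H_z)-\sum_{i\in H_z}x_i(J)\Big]dz+\sum_{i\in H:\,\theta_i<0}x_i(J)|\theta_i|.\tag{2}$$

*The integrand is nonnegative. The right side vanishes if $J$ lists the arms of $H$ with $\theta_i>0$ in nonincreasing order of $\theta_i$, possibly followed by arms with $\theta_i=0$.*

*Proof:* The identity follows from $\max(\theta_i,0)=\int_0^1\mathbb 1(\theta_i>z)\,dz$. Stopping in a set $A$ requires some arm of $A$ to pass. Hence $\sum_{i\in A}x_i(J)\le f_p(A)$, with equality when $A$ is a prefix of $J$. ∎

In a stable environment, let $I^*$ list the classes of positive index in order. By Theorem 1, it maximizes $V_t$ at every step. Under the assumptions of [1], $\mathcal P=[K]\setminus I^*$.

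**Lemma 1** *In a stable environment, $V_t(I^*)-V_t(J)\ge\sum_{i\in\mathcal P}w_i(J)|g_{i,t}|$. Moreover, for some $\delta'>0$, each list is either optimal at every step or loses at least $\delta'$ at every step.*

*Proof:* Apply (2) with $H=[K]$, which gives the first claim. The nonempty sets $H_z$ are initial unions of the classes of positive index, and each occurs on an interval of length at least $\delta$. Thus the right side of (2) is a finite sum of nonnegative, time-independent factors, each multiplied by a weight of at least $\min(\delta,\min_{i\in\mathcal P}\Delta_i)$. ∎

## IV. Online Algorithm

### A. The CC-Audit Algorithm

The algorithm guesses an optimal ranking and follows it for as long as it can certify that doing so is safe.

> **Algorithm 1: Two-level CC-Audit**
>
> For $k=1,2,4,8,\dots$:
> 1. While the current step satisfies $t<(Kk)^6$, play the *fallback* learner.
> 2. Spend $k$ steps forming a *guess*.
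> 3. *Audit* the guess until an alarm is raised, possibly forever.

Lines 2 and 3 form *attempt $k$*. Each guess and each audit keeps its own totals $N_i=\sum O_i$, $M_i=\sum O_iS_i$ and $A_i=\sum O_iZ_i$, summed over its steps so far.

**Guess.** In each of the $k$ steps, examine one uniformly random arm. Then set

$$\hat p_i=\min\{1,KM_i/k\},\qquad\hat\theta_i=A_i/\max\{1,M_i\},\qquad H=\{i:\hat\theta_i\ge-k^{-1/4}\}.$$

Sort $H$ by decreasing $\hat\theta_i$. Split it into *blocks* wherever consecutive values differ by more than $k^{-1/4}$.

**Audit.** At each audit step $s=1,2,\dots$, list the blocks in order. In each block $B$, mark arm $i$ independently with probability

$$a_i=\frac1{2+4|B|\hat p_i}\in\Big[\frac1{6K},\frac12\Big].$$

Place the marked arms first within their block, and otherwise order the block by arm number. Call the resulting distribution over lists $\mu$.

Next, append at most one arm from outside $H$. For $i\notin H$, let $W_i(\lambda)$ be the product of $1-\lambda Z$ over the payoffs $Z$ observed from $i$ in this audit. Define

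$$\Gamma_i=\int_0^1W_i(\lambda)\,d\lambda,\qquad Q_i=2Kk\int_0^1\lambda W_i(\lambda)\,d\lambda.$$

Arm $i$ is the appended arm with probability $1/Q_i$.

After step $s$, put $\Lambda_s=3\log(2Ks)$. For $i\in H$, compute

$$b_i=2\sqrt{M_i\Lambda_s}+8\Lambda_s,\qquad U_i=\min\Big\{1,\frac{M_i+b_i}{N_i}\Big\},\qquad\Theta_i=\min\Big\{1,\frac{A_i+2b_i}{M_i}\Big\},$$

where a zero denominator gives the value one. Let $F_s$ count the audit steps in which no arm of $H$ passed. An alarm is raised if any of the following holds:

- **(A1)** $s\,\Phi_H(U,\Theta)-\sum_{i\in H}A_i>62\sqrt{Ks\Lambda_s}+k$;
- **(A2)** $F_s<s^{3/4}-k$;
- **(A3)** $Q_i<Ke^{\sqrt{N_i}}$ for some $i\notin H$.

Test (A1) certifies the ranking of $H$, (A2) checks that the end of the list is reached, and (A3) checks the excluded arms. Initially $Q_i=Kk$, and afterwards (A3) keeps the sum of the probabilities $1/Q_i$ at most one.

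**Fallback.** This learner restarts in each epoch $n/2\le t<n$, for $n=2,4,8,\dots$, and uses only its own steps in that epoch. If $n\le K$, it plays the empty list. Otherwise let $\eta=\sqrt{K/n}$ and $\beta=4\log n$. If it has examined arm $i$ exactly $N$ times, with passing frequency $\bar p$, it sets

$$u_i=\min\big\{1,(\sqrt{\bar p}+\sqrt{\beta/N})^2\big\},\qquad l_i=\big(\max\{0,\sqrt{\bar p}-\sqrt{\beta/N}\}\big)^2.$$

For $N=0$ it uses $(l_i,u_i)=(0,1)$. Note that $l_i<1$ and $u_i\ge1/n$.

Add a symbol $0$, meaning "end of list", with $u_0=1$. Define

$$\mathcal B(u)=\Big\{\xi\in\mathbb R_+^{\{0,\dots,K\}}:\ \sum_i\xi_i=1,\ \ \sum_{i\in A}\xi_i\le f_u(A)\text{ for all }A\Big\}.$$

The function $f_u$ is monotone and submodular. By Edmonds' theorem [18], $\mathcal B(u)$ is therefore the convex hull of the vectors $\big(u_i\prod_{j\text{ before }i}(1-u_j)\big)_i$ over all permutations of $\{0,\dots,K\}$.

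Let $D(z,y)=\sum_i\big(z_i/y_i-1-\log(z_i/y_i)\big)$, and start from $y_i=1/(K+1)$. A fallback step proceeds as follows.

1. Compute $\xi=\arg\min_{z\in\mathcal B(u)}D(z,y)$. Draw a permutation from a convex decomposition of $\xi$ into the vectors above.
2. Flag each $j\in[K]$ independently with probability $(u_j-l_j)/(1-l_j)$. Play the permutation, ending just before $0$ or just after the first flagged arm, whichever comes first.
3. Let $O_0=1$ if every arm before $0$ in the permutation is unflagged and fails to pass, and $O_0=0$ otherwise. With losses $\ell_0=1$ and $\ell_i=S_i-Z_i\in[0,2]$, set $y_i=\xi_i/(1+\eta O_i\ell_i)$.

The flags ensure that no arm is examined with a higher probability than planned. This replaces the unknown importance weights.

### B. Regret Upper Bound

For a poor arm in a stationary environment, define

$$\kappa_i:=\max_{0\le\lambda\le1}\mathbb E\log(1-\lambda Z_i)>0.$$

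This is the dual form [15] of the minimum divergence from the law of arm $i$ to a profitable law.

**Theorem 2** *Algorithm 1 satisfies all of the following.*

*(a) In every stationary environment with all $p_i\in(0,1)$,*

$$R(T)\le(1+o(1))\sum_{i\in\mathcal P}\frac{c_i-p_iq_i}{\kappa_i}\log T+O(1).$$

*(b) In every stable environment,*

$$R(T)\le(1+o(1))\sum_{i\in\mathcal P}\frac2{\Delta_i}\log T+O(1).$$

*(c) In every environment and for every $T\ge2$, $R(T)\le C\sqrt{KT}\log T$, where $C$ is an absolute constant.*

*The $o(1)$ and $O(1)$ terms in (a) and (b) depend on the environment.*

**Remark:** The coefficient in (a) satisfies $\Delta_i/\kappa_i\le\min\{2,8c_i\}/\Delta_i$. The first bound follows from the proof of (b). For the second, take $\lambda=\Delta_i/(4c_i)$ and use $\mathbb EZ_i^2\le2c_i$ together with $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. In the one-level model, the earlier coefficients are $16\alpha c_i/\Delta_i^2$ with $\alpha\ge1.5$ in [2], and $O(1/\Delta_i)$ in [4].

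Some condition such as $p_i<1$ is needed in (a), and in (1). With all $p_i=1$ and zero costs there is no poor arm, yet the problem is an ordinary bandit, whose regret is unbounded.

The proof has four parts. Parts I and II hold in every environment, Part III treats stable environments, and Part IV combines them.

**Part I: Analyzing the fallback learner.**

**Lemma 2** *The expected regret against any fixed list, summed over the fallback steps up to $T$, is $O(\sqrt{KT}\log T)$.*

*Proof:* It suffices to prove a bound of $O(\sqrt{Kn}\log n)$ for each epoch, truncated at $T$. If $n\le K$, the regret is at most $n\le\sqrt{Kn}$. Assume $n>K$.

The successive observed values of $S_i$ are i.i.d. The Chernoff bound and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$ show that $l_i\le p_i\le u_i$ for all $i$ throughout the epoch, except with probability $2Kne^{-\beta}$. Let $\mathcal T$ be the set of fallback steps before these inequalities first fail. Membership of $t$ in $\mathcal T$ is $\mathcal F_t$-measurable. The other fallback steps contribute at most $(K+1)n\cdot2Kne^{-\beta}\le2$.

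For $t\in\mathcal T$, arm $j$ is unflagged and fails to pass with probability $(1-p_j)(1-u_j)/(1-l_j)\le1-u_j$. Averaging over the permutation gives

$$\mathbb E[O_i\ell_i\mid\mathcal F_t]\le\frac{\xi_i}{u_i}\,\mathbb E[\ell_i\mid\mathcal F_t],\qquad0\le i\le K.\tag{3}$$

Call a step *cut* if an examined arm is flagged and fails to pass. Each step ends with exactly one of a pass, $O_0=1$, or a cut. Hence

$$1-r_t=\sum_{i=0}^KO_i\ell_i+\mathbb 1(\text{cut}).\tag{4}$$

*Cuts.* An examination of arm $j$ in $\mathcal T$ causes a cut with probability at most $u_j-l_j$. After $N\ge1$ earlier examinations we have $\sqrt{u_j}-\sqrt{l_j}\le2\sqrt{\beta/N}$ and $l_j\le p_j$, so

$$u_j-l_j\le4\sqrt{p_j\beta/N}+4\beta/N.$$

Let $N_j$ be the final number of examinations. At most one examined arm passes per step, so $\sum_jp_j\mathbb EN_j\le n$. Summing over examinations and applying Cauchy–Schwarz, the expected number of cuts in $\mathcal T$ is at most

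$$K+8\sqrt{K\beta n}+4K\beta(1+\log n).$$

It is also at most $n$. Since $\min\{n,K\log^2n\}\le\sqrt{Kn}\log n$, it is $O(\sqrt{Kn}\log n)$.

*Losses.* Fix a list $J$. For $i\in[K]$, let $v_i=x_i(J)$ and $v_i^\circ=n^{-2}$. Choose $v_0$ and $v_0^\circ$ so that both vectors sum to one. Both lie in $\mathcal B(u)$ throughout $\mathcal T$, because $f_p\le f_u$ and $u_i\ge1/n$. So does

$$z=(1-1/n)v+v^\circ/n.$$

Its coordinates are at least $n^{-3}$, so initially $D(z,y)\le3(K+1)\log n$.

The Pythagorean inequality for Bregman projections gives $D(z,\xi)\le D(z,y)$. The updated vector $y^+$ satisfies

$$D(z,y^+)-D(z,\xi)=\sum_i\Big[\eta\frac{z_iO_i\ell_i}{\xi_i}-\log(1+\eta O_i\ell_i)\Big].$$

Telescoping, and using $\log(1+a)\ge a/(1+\eta)$ on $[0,2\eta]$, we obtain

$$\frac1{1+\eta}\sum_{t\in\mathcal T}\sum_iO_i\ell_i\le\frac{3(K+1)\log n}\eta+\sum_{t\in\mathcal T}\sum_i\frac{z_iO_i\ell_i}{\xi_i}.$$

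By (3), the last inner sum has conditional mean at most $\sum_iz_i\mathbb E[\ell_i\mid\mathcal F_t]/u_i$. With $v$ in place of $z$, this is at most $v_0+\sum_{i\ge1}w_i(J)(p_i-g_{i,t})=1-V_t(J)$. With $v^\circ$ in place of $z$, it is at most $3$.

Put $L_J=\mathbb E\sum_{t\in\mathcal T}(1-V_t(J))\ge0$. Since $J$ was arbitrary,

$$\mathbb E\sum_{t\in\mathcal T}\sum_iO_i\ell_i\le(1+\eta)\Big(\min_JL_J+3+\frac{3(K+1)\log n}\eta\Big).$$

The empty list shows that $\min_JL_J\le n$, so the right side is $\min_JL_J+O(\sqrt{Kn}\log n)$. Together with (4) and the bound on cuts, this proves the lemma. ∎

**Part II: Analyzing an arbitrary audit.**

We condition on the history at the start of the audit and index its steps by $s$. Let $\tau$ be the alarm time, possibly infinite, and let $\tau_n=\min(\tau,n)$ for an integer $n\ge1$. Define

$$\rho=\prod_{j\in H}(1-p_j),\qquad G_i=\mathbb E\sum_{s\le\tau_n}g_{i,s}.$$

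Write $w_i$, $x_i$ and $V_s(\mu)$ for the averages of $w_i(\cdot)$, $x_i(\cdot)$ and $V_s(\cdot)$ under $\mu$. The numbers $\rho$, $w_i$ and $x_i$ are unknown to the agent, but they stay constant during the audit.

**Lemma 3** *For $i\notin H$, the following hold at time $\tau_n$:*

1. *$\mathbb E\Gamma_i=1-\rho G_i/(2Kk)$. In particular, $\rho G_i\le2Kk$ and $\mathbb E\Gamma_i\le1+n$.*
2. *$G_i\le4Kk\,n^{1/4}$.*
3. *$\mathbb EN_i\le\log^2n+2$.*

*Proof:* Arm $i$ is examined with probability $\rho/Q_i$, and a payoff $Z$ changes $\Gamma_i$ by $-ZQ_i/(2Kk)$. The conditional drift of $\Gamma_i$ is therefore $-\rho g_{i,s}/(2Kk)$. Since $\Gamma_i$ starts at one and is nonnegative, the first claim follows.

No alarm occurs before step $\tau_n$, so (A2) gives

$$F_{\tau_n}\ge(\tau_n-1)^{3/4}-k\ge n^{-1/4}\tau_n-2k.$$

Also $\mathbb EF_{\tau_n}=\rho\,\mathbb E\tau_n$. If $\rho<n^{-1/4}/2$, these imply $G_i\le\mathbb E\tau_n\le4kn^{1/4}$. Otherwise the first claim gives $G_i\le4Kkn^{1/4}$.

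Finally, once $N_i\ge\log^2n$, test (A3) limits the examination probability to $1/n$ per step. This gives the third claim. ∎

For $p_i>0$, let $\bar\theta_i$ be the average index over the first $s$ audit steps. Let $H^+$ consist of the arms $i\in H$ with $p_i>0$ and $\bar\theta_i\ge0$. Define $\mathcal E_s$ as the event that $\tau\ge s$ and, after step $s$, some $i\in H^+$ violates

$$\max\big\{|A_i-sx_i\bar\theta_i|,\ |M_i-sx_i|,\ |M_i-p_iN_i|\big\}\le e_i:=2\sqrt{sx_i\Lambda_s}+2\Lambda_s.\tag{5}$$

**Lemma 4** *We have $\mathbb P(\mathcal E_s)\le s^{-3}$. If $\tau\ge s$ and $\mathcal E_s$ does not occur, then $p_i\le U_i$ and $\bar\theta_i\le\Theta_i$ for all $i\in H^+$.*

*Proof:* We use Freedman's inequality [19]. If a martingale starts at zero and has increments bounded by $2$, then the probability that its absolute value exceeds $a$ while its predictable variation is at most $v$ is at most $2\exp\big(-a^2/(2v+4a/3)\big)$.

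The three differences in (5), stopped at $\tau$, are such martingales. The last two have predictable variation at most $sx_i$. For the first, the conditional second moment of $Z_{i,r}$ is at most $p_iq_{i,r}+c_{i,r}\le2p_i-g_{i,r}$. Its predictable variation is thus at most $2sx_i$ on the event $\bar\theta_i\ge0$. Taking $v=2sx_i$ and $a=e_i$ gives $\mathbb P(\mathcal E_s)\le6Ke^{-\Lambda_s}\le s^{-3}$.

Under (5), $M_i\ge(\sqrt{sx_i}-\sqrt{\Lambda_s})^2-3\Lambda_s$. Hence $\sqrt{sx_i}\le\sqrt{M_i}+3\sqrt{\Lambda_s}$, which gives $e_i\le b_i$. Therefore $p_iN_i\le M_i+b_i$. Since $0\le\bar\theta_i\le1$, we also have $\bar\theta_iM_i\le sx_i\bar\theta_i+e_i\le A_i+2b_i$. ∎

**Lemma 5** *For every list $J$,*

$$\mathbb E\sum_{s\le\tau_n}\big(V_s(J)-V_s(\mu)\big)\le62\,\mathbb E\sqrt{K\tau_n\Lambda_{\tau_n}}+k+3(K+1)+\sum_{i\notin H}\max(G_i,0).$$

*Proof:* Using the totals after step $s$, let

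$$E_s=\sum_{i\in H}\Big(w_i(J)\sum_{r\le s}g_{i,r}-A_i\Big).$$

The left side of the lemma equals $\mathbb EE_{\tau_n}+\sum_{i\notin H}w_i(J)G_i$. We have $E_0=0$, and each increment of $E_s$ is at most $K+1$.

Suppose that $1\le s<\tau$ and $\mathcal E_s$ does not occur. Arms of $H\setminus H^+$ have nonpositive cumulative mean payoff. Theorem 1 and Lemma 4 therefore give

$$\sum_{i\in H}w_i(J)\sum_{r\le s}g_{i,r}\le s\,\Phi_{H^+}(p,\bar\theta)\le s\,\Phi_H(U,\Theta).$$

Since (A1) has not fired, $E_s\le62\sqrt{Ks\Lambda_s}+k$. Apply this at $s=\tau_n-1$. The last step and the events $\mathcal E_s$ add at most $(K+1)\big(1+\sum_ss\,\mathbb P(\mathcal E_s)\big)\le3(K+1)$ in expectation. ∎

**Part III: Analyzing audits in a stable environment.**

In this part, constants may depend on $K$, $p$, $\delta$ and the $\Delta_i$, but not on $k$ or the history. Call a guess *correct* if $H=[K]\setminus\mathcal P$, its blocks are the classes in their true order, and $p_i/2\le\hat p_i\le2p_i$ for all $i$.

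The next lemma explains the random marks. They let us monitor every ordering of tied arms at a price that is only linear in $K$.

**Lemma 6** *If the guess is correct and $J$ is any ordering of $H$ that respects the order of the blocks, then $\sum_{i\in H}x_i(J)/\sqrt{x_i}\le\sqrt{20K}$.*

*Proof:* Let $\rho_B$ be the probability of reaching block $B$, which is the same under $J$ and $\mu$. Under $\mu$, arm $i\in B$ is examined if $B$ is reached, $i$ is marked, and no other arm of $B$ is both marked and passing. Since $\sum_{j\in B}a_jp_j\le1/2$, we get $w_i\ge\rho_Ba_i/2$.

Also $w_i(J)\le\rho_B$ and $\sum_{i\in B}p_iw_i(J)\le\rho_B$. Thus

$$\sum_{i\in B}\frac{x_i(J)}{x_i}\le\frac2{\rho_B}\sum_{i\in B}(2+8|B|p_i)\,w_i(J)\le20|B|.$$

Sum over the blocks and apply Cauchy–Schwarz with $\sum_ix_i(J)\le1$. ∎

We also need the universal portfolio bound [14]: for all $\lambda\in[0,1]$,

$$\Gamma_i\ge\frac{W_i(\lambda)}{N_i+1},\qquad Q_i\ge\frac{2Kk\,\lambda W_i(\lambda)}{N_i+2}.\tag{6}$$

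To verify it, write $1-\lambda Z=(1-\lambda)+\lambda(1-Z)$. Then $W_i(\lambda)$ and $\lambda W_i(\lambda)$ are nonnegative combinations of the polynomials $\binom mj\lambda^j(1-\lambda)^{m-j}$, with $m=N_i$ and $m=N_i+1$ respectively. Each such polynomial is at most one and has integral $1/(m+1)$.

**Lemma 7** *There are numbers $\varepsilon_k\to0$ such that, given any history at its start, attempt $k$ ever raises an alarm with probability at most $\varepsilon_k$.*

*Proof:* Consider first the guess, with $\bar\theta_i$ averaged over its $k$ steps. By Chebyshev's inequality, except with probability $2Kk^{-1/3}$, every $M_i$ is within $k^{2/3}$ of $kp_i/K$ and every $A_i$ is within $k^{2/3}$ of $kp_i\bar\theta_i/K$. Then $\hat p_i-p_i$ and $\hat\theta_i-\bar\theta_i$ are $O(k^{-1/3})$, so the guess is correct for large $k$.

Assume from now on that it is correct. Then $H^+=H$. Moreover, $\rho\ge\prod_j(1-p_j)>0$ and $x_i\ge p_i\prod_j(1-p_j)>0$ for $i\in H$.

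*Test (A1).* Suppose (5) holds at step $s$, and put $d_i=\sqrt{\Lambda_s/(sx_i)}$. As $s\to\infty$, both $M_i$ and $p_iN_i$ equal $(1+o(1))sx_i$, while both $e_i$ and $b_i$ equal $(2+o(1))d_isx_i$. Therefore

$$p_i\le U_i\le p_i\big(1+(4+o(1))d_i\big),\qquad\bar\theta_i\le\Theta_i\le\bar\theta_i+(8+o(1))d_i.$$

Let $J$ sort $H$ by decreasing $\Theta_i$. There is a constant $s_0$ such that, for $s\ge s_0$, the list $J$ respects the blocks and

$$U_i\Theta_i\le p_i(\bar\theta_i+13d_i),\qquad e_i\le3\sqrt{sx_i\Lambda_s}.$$

By Theorem 1, $U\ge p$ and Lemma 6,

$$s\,\Phi_H(U,\Theta)\le s\sum_{i\in H}w_i(J)U_i\Theta_i\le s\,\Phi_H(p,\bar\theta)+13\sqrt{20Ks\Lambda_s}.$$

Every list drawn from $\mu$ is sorted by $\bar\theta$, so $\sum_ix_i\bar\theta_i=\Phi_H(p,\bar\theta)$. Using $\sum_i\sqrt{x_i}\le\sqrt K$, we get

$$\sum_{i\in H}A_i\ge s\,\Phi_H(p,\bar\theta)-3\sqrt{Ks\Lambda_s}.$$

Since $13\sqrt{20}+3<62$, test (A1) can fire at a step $s\ge s_0$ only on $\mathcal E_s$. It cannot fire when $(K+1)s\le k$. For large $k$, it therefore fires with probability at most $\sum_{s>k/(K+1)}s^{-3}$, which tends to zero.

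*Test (A2).* The count $F_s$ is a sum of i.i.d. Bernoulli$(\rho)$ variables. By the strong law, $\inf_s(F_s-s^{3/4})$ is almost surely finite. The probability that it is below $-k$ thus tends to zero.

*Test (A3).* Fix $i\in\mathcal P$. Its successive observed payoffs have conditional means at most $-\Delta_i$. By the Azuma–Hoeffding inequality, except with probability $\sum_{m\ge m_0}e^{-m\Delta_i^2/32}$, their sum is at most $-3\Delta_im/4$ whenever $N_i=m\ge m_0$.

In that case $\log(1+y)\ge y-y^2$ gives $W_i(\Delta_i/2)\ge e^{m\Delta_i^2/8}$. If $m_0$ is large, (6) then gives $Q_i\ge Ke^{\sqrt m}$ for all $m\ge m_0$. For $m<m_0$, (6) with $\lambda=1/2$ gives $Q_i\ge Kk2^{-m}/(m+2)$, which exceeds $Ke^{\sqrt m}$ for large $k$. Letting $k\to\infty$ and then $m_0\to\infty$ completes the proof. ∎

Call an audit *safe* if every list in the support of $\mu$ is optimal in the sense of Lemma 1.

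**Lemma 8** *An audit that is not safe has $\mathbb E\tau=O(k)$.*

*Proof:* Each pattern of marks has probability at least $(6K)^{-K}$. Hence $V_s(I^*)-V_s(\mu)\ge\delta'':=\delta'(6K)^{-K}$ at every step. Since $\rho\ge\prod_j(1-p_j)$, Lemma 3 gives $\max(G_i,0)=O(k)$ for $i\notin H$. Lemma 5 now yields

$$\delta''\,\mathbb E\tau_n\le62\,\mathbb E\sqrt{K\tau_n\Lambda_{\tau_n}}+O(k)\le\tfrac12\delta''\,\mathbb E\tau_n+O(k),$$

uniformly in $n$. Let $n\to\infty$. ∎

**Lemma 9** *Suppose that for each $i\in\mathcal P$ there are constants $\lambda_i\in[0,1]$ and $\chi_i>0$ with*

$$|g_{i,t}|\le\chi_i\,\mathbb E[\log(1-\lambda_iZ_{i,t})\mid\mathcal F_t]\quad\text{for all }t.\tag{7}$$

*Let $s_T=\lceil\log T\rceil$. The expected regret of a safe audit over its first $\tau_T$ steps is at most*

$$\sum_{i\in\mathcal P}\chi_i\big[\mathbb P(\tau>s_T)\log T+O(\log\log T)\big].$$

*Proof:* By Lemma 1, $H$ contains no poor arm. Regret arises only from examining an appended poor arm. By (7) and (6), the contribution of arm $i$ is

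$$\mathbb E\sum_{s\le\tau_T}O_{i,s}|g_{i,s}|\le\chi_i\,\mathbb E\log W_i(\lambda_i)\le\chi_i\big(\mathbb E\log\Gamma_i+\mathbb E\log(N_i+1)\big),$$

with all quantities evaluated at $\tau_T$. The logarithms in (7) are integrable, since they are bounded above and have nonnegative conditional means. Lemma 3 and Jensen's inequality give $\mathbb E\log(N_i+1)=O(\log\log T)$.

For any event $\mathcal A$ of positive probability, Jensen's inequality also gives

$$\mathbb E[\mathbb 1_{\mathcal A}\log\Gamma_i]\le\mathbb P(\mathcal A)\log\mathbb E[\mathbb 1_{\mathcal A}\Gamma_i]+1/e.$$

Apply this to $\{\tau>s_T\}$, using Lemma 3 with $n=T$. Apply it also to $\{\tau\le s_T\}$, on which $\tau_T=\tau_{s_T}$, using Lemma 3 with $n=s_T$. The result is

$$\mathbb E\log\Gamma_i\le\mathbb P(\tau>s_T)\log(1+T)+\log(1+s_T)+1.\qquad∎$$

**Part IV: Combining the bounds.**

*Proof of (c).* Fix $J$. Lemma 2 covers the fallback steps. An attempt started by time $T$ has $Kk\le T^{1/6}$, so there are $O(\log T)$ attempts, and $\Lambda_T=O(\log T)$ if there are any.

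The guess of attempt $k$ costs at most $2k$. For its audit, let $n$ be the number of steps remaining. By Lemma 3, the appended arms cost at most $K(\log^2T+2)$ in expectation. Lemmas 3 and 5 bound the rest. If $\sigma_k$ is the number of audit steps played by time $T$, attempt $k$ therefore costs at most

$$62\,\mathbb E\sqrt{K\sigma_k\Lambda_T}+O(K^2kT^{1/4}).$$

Since $\sum_k\sigma_k\le T$, Cauchy–Schwarz bounds the sum of the first terms by $O(\sqrt{KT}\log T)$. The second terms form a geometric series, and

$$K^2kT^{1/4}\le\sqrt K\,(Kk)^{3/2}T^{1/4}\le\sqrt{KT}.$$

All constants here are absolute, which proves (c).

*Proof of (a) and (b).* The conditional expected regret of each step against $I^*$ lies in $[0,K+1]$. Let $P_k$ be the probability that attempt $k$ is ever started. Lemma 7 gives $P_{2k}\le\varepsilon_kP_k$, so $\sum_kk^6P_k<\infty$.

Every fallback step occurs at a time $t<(Kk)^6$ for some attempt $k$ that is started. The expected number of fallback steps is therefore finite. So is the expected number of guessing steps and, by Lemma 8, of steps in audits that are not safe. These steps contribute $O(1)$.

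Let $\tau^{(k)}$ be the alarm time of attempt $k$. By Lemma 9, the safe audits contribute at most

$$\sum_{i\in\mathcal P}\chi_i\Big[\log T\sum_k\mathbb P\big(k\text{ is started},\ \tau^{(k)}>s_T\big)+O(\log\log T)\Big].$$

The inner series is dominated by $\sum_kP_k$. As $T\to\infty$, it tends to $\sum_k\mathbb P(k\text{ is started},\ \tau^{(k)}=\infty)$. These events are disjoint, so the limit is at most one. Hence

$$R(T)\le(1+o(1))\sum_{i\in\mathcal P}\chi_i\log T+O(1).$$

For (a), let $\lambda_i$ attain $\kappa_i$. Then (7) holds with $\chi_i=\Delta_i/\kappa_i$.

For (b), take $\lambda_i=\Delta_i$ and $\chi_i=2/\Delta_i$. If $\Delta_i=1$, then $Z_{i,t}=-1$ and (7) is immediate. Otherwise, concavity of $z\mapsto\log(1-\Delta_iz)$ on $[-1,1]$ bounds the expectation in (7) from below by $\psi(|g_{i,t}|)$, where

$$\psi(d)=\tfrac{1+d}2\log(1+\Delta_i)+\tfrac{1-d}2\log(1-\Delta_i).$$

This function is affine with $\psi(0)\le0$, and Pinsker's inequality gives $\psi(\Delta_i)\ge\Delta_i^2/2$. Thus $\psi(d)\ge d\Delta_i/2$ for $d\ge\Delta_i$, which is (7). This completes the proof of Theorem 2. ∎

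### C. Regret Lower Bounds

With all $p_i=1$ and zero costs, the model is a Bernoulli bandit. Its minimax regret is $\Omega(\sqrt{KT})$ for $T\ge K\ge2$ [20], so Theorem 2(c) is tight up to the logarithm. We now turn to part (a).

**Definition 2** *A policy is consistent if $R(T)=o(T^a)$ for every $a>0$ in every stationary environment with all $p_i\in(0,1)$.*

We use the standard change-of-measure inequality [21]. For two laws $\mathbb P,\mathbb P'$ of the agent's history and any event $\mathcal A$,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}-\log2.\tag{8}$$

**Theorem 3** *For every consistent policy and every stationary environment with all $p_i\in(0,1)$,*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_{i\in\mathcal P}\frac{c_i-p_iq_i}{\kappa_i}.$$

*Proof:* Let $N_i(T)$ count all examinations of arm $i$. Lemma 1 gives $R(T)\ge\sum_{i\in\mathcal P}\Delta_i\mathbb EN_i(T)$.

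Fix $i\in\mathcal P$ with law $\nu$, and let $\lambda\in(0,1]$ attain $\kappa_i$. We construct an alternative law as in [15]. First-order optimality gives $\mathbb E[Z_i/(1-\lambda Z_i)]\le0$, with equality if $\lambda<1$. Thus $m:=\mathbb E[1/(1-\lambda Z_i)]\le1$ and $(1-m)(1-\lambda)=0$.

Let $\omega$ be the point mass at $(X,Y,C)=(\gamma,1,0)$. For $\epsilon\in(0,1)$, define the probability laws

$$d\nu^0=\frac{d\nu}{1-\lambda Z}+(1-m)\,d\omega,\qquad\nu'=(1-\epsilon)\nu^0+\epsilon\omega.$$

Under $\nu^0$, the mean of $1-\lambda Z$ is one, so $Z$ has mean zero. Hence $\nu'$ has mean payoff $\epsilon$. Its passing probability lies in $(0,1)$, and $\mathrm{KL}(\nu\,\|\,\nu')\le\kappa_i-\log(1-\epsilon)$.

Let $\mathbb P'$ be obtained by replacing $\nu$ with $\nu'$. Let $\mathcal A$ be the event that fewer than $T/2$ of the lists contain $i$, and put $\rho_0=\prod_{j\ne i}(1-p_j)$. Under $\mathbb P$, a list containing $i$ loses at least $\rho_0\Delta_i$. Under $\mathbb P'$, a list omitting $i$ loses at least $\rho_0\epsilon$, since $i$ could be appended to it.

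Consistency and Markov's inequality give $\mathbb P(\mathcal A)\to1$ and $\mathbb P'(\mathcal A)\le T^{-1+o(1)}$. By the chain rule, the left side of (8) equals $\mathbb EN_i(T)\,\mathrm{KL}(\nu\,\|\,\nu')$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $\liminf\mathbb EN_i(T)/\log T\ge1/\kappa_i$. ∎

**Remark:** Theorems 2(a) and 3 match exactly, so robustness costs nothing in the leading term. Unlike [1, Theorem 3], our alternative also perturbs the cost, and it may make an arm's cost depend on its own status and outcome. If the agent is promised that these are independent, Theorem 2 still holds, but we do not claim that its coefficient is optimal under that promise.

The last result explains why the $p_i$ are held fixed.

**Theorem 4** *Let $K=2$ and $a<1$. Suppose a policy has regret $O(T^a)$ even when the environment may change the passing probabilities at each step. Then its regret is $\Omega(\log T)$ in a stationary environment where (1) and Theorem 2(a) both give $O(1)$.*

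*Proof:* Use two-valued statuses and zero costs. Let $\mathbb P$ have $p=(\frac12,\frac12)$ and $q=(\frac12,\frac14)$, so that there is no poor arm. The optimal list $(1,2)$ has value $5/16$, and each list starting with arm 2 loses at least $1/16$. If $N$ counts the steps that use such a list, then $R(T)\ge\mathbb EN/16$.

Under $\mathbb P'$, a hidden fair coin sets $(p_{1,t},q_{2,t})$ to $(1,\frac34)$ or $(0,\frac14)$ at each step. The best list is now $(2,1)$, with mean value $6/16$. Lists not starting with arm 2 have mean value at most $5/16$. Hence $\mathbb P'(N<T/2)=O(T^{a-1})$.

Lists not starting with arm 2 produce the same observation law in both environments. Every other list contributes divergence $\frac12\mathrm{kl}(\frac14,\frac12)<1$. If $\mathbb P(N<T/2)\ge1/2$, then (8) gives $\mathbb EN\ge\frac{1-a}2\log T-O(1)$. Otherwise $\mathbb EN\ge T/4$. ∎

## V. Conclusion

Two-level cascading bandits can be learned without stationary handover outcomes or costs. One algorithm attains the optimal logarithmic coefficient in stationary environments, keeps logarithmic regret under rank-preserving drift, and has nearly minimax regret against an adaptive adversary.

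The logarithmic guarantees are asymptotic. Their lower-order terms can be very large, and we have not evaluated the algorithm numerically. It remains open whether the factor $\log T$ in the adversarial bound can be removed, and what the best coefficient of a robust policy is when costs are known to be independent of statuses and outcomes.
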